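\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\es}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\pcc}{P_{\mathrm{cc}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Tight Bounds on Energy Scale Degradation:\\
Linear in the Worst Case, Square-Root for Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minor-embedding lets a sparse quantum annealer represent a dense Ising problem, but the couplings that hold each chain together use up the range of the hardware and shrink the energy scale of the problem. Dinh and Cong bounded the required chain strength by $O(1/\Phi)$, where $\Phi$ is the chain conductance, and gave one embedded problem of degree $\Delta$ that requires $\Omega(\sqrt{\Delta})$. We improve the exponents of both bounds. For every problem with coefficients in $[-1,1]$, every embedding with $M$ chain edges and every temperature, the critical chain strength is at most $\sqrt{2\ln(2M/\delta)/\Phi}$ for all but a fraction $\delta$ of the choices of signs of the coefficients. The leading constant is optimal. In the worst case the loss of scale is linear in $\Delta$, and on two-dimensional hardware only additional qubits can reduce it. The least loss over all embeddings of $n$ spins into $N$ qubits is $\Theta(n^3/N)$. For the Sherrington--Kirkpatrick model it is $n^{5/2}/N$ up to a factor $O(\sqrt{\ln n})$, and in the standard crossbar embedding the chain strength needed for an unbroken ground state is asymptotic to $\sqrt{(n\ln n)/2}$.
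\end{abstract}

\section{Introduction}

Quantum annealers search for low-energy states of Ising Hamiltonians, a language in which many hard optimization problems can be written. Their qubits have few neighbors, so a spin of high degree has to be represented by a connected set of qubits, called a \emph{chain} \cite{choi1,choi2}. Ferromagnetic couplings of magnitude $\lambda$, the \emph{chain strength}, keep these qubits aligned.

Strong chains have a price. Couplers have a bounded range, so the Hamiltonian must be divided by a factor of order $\lambda$ before it is programmed. The problem is then sampled at a proportionally higher temperature.

Dinh and Cong \cite{dc} formalized this \emph{energy scale degradation} in a Gibbs sampling model. Their main theorem says that a chain strength of order $1/\Phi$, the inverse conductance of the chains, keeps the ground state unbroken. They also showed that one embedding of a star of degree $\Delta$ needs $\lambda=\Omega(\sqrt\Delta)$ at finite temperature. Since $1/\Phi$ is of order $\Delta$ for path-shaped chains, the two bounds are a square apart. They also leave open whether a better embedding could avoid the loss.

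In this work we close the gap from both sides. The square-root rate holds, up to a logarithm, for almost all choices of signs, and the linear rate holds in the worst case. Our contributions are as follows.
\begin{itemize}
\item We prove a \emph{square-root conductance bound} (Theorem~\ref{thm:main}). For every problem graph and embedding, and for almost all signs of the coefficients, $1/\Phi$ can be replaced by $\sqrt{2\ln(2M/\delta)/\Phi}$. The bound holds at every temperature, and its leading constant is optimal.
\item We raise the finite-temperature lower bound from $\Omega(\sqrt\Delta)$ to the optimal $\Omega(\Delta)$ (Lemma~\ref{lem:split}).
\item We prove lower bounds for \emph{all} embeddings in two-dimensional hardware, and match them on the Chimera graph (Theorems~\ref{thm:lower} and~\ref{thm:match}). With $n$ spins and $N$ qubits, the optimal loss is $\Theta(n^3/N)$ in the worst case. For the Sherrington--Kirkpatrick (SK) model it lies between constant multiples of $n^{5/2}/N$ and $n^{5/2}\sqrt{\ln n}/N$.
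\item We determine the ground-state threshold of the SK model in the crossbar embedding. It is $\sqrt{(n\ln n)/2}$, with an error of order $\sqrt n$ (Theorem~\ref{thm:sk}).
\end{itemize}

\paragraph{Related work.}
Choi \cite{choi1} gave sufficient chain strengths for ground-state consistency. Fang and Warburton \cite{fw} refined them to a maximum over the cuts of a chain, which is tight when the neighboring spins are set adversarially. Lobe and Kaibel \cite{lk} optimized such conditions over the distribution of the biases. Like the bound of \cite{dc}, these guarantees add absolute values of couplings, and they are of order $n$ for the SK model on the crossbar.

Practice suggests that less is enough. Venturelli et al.\ \cite{vent} found an optimal strength close to $\sqrt n$ in experiments on the SK model, and suggested that this growth is needed up to logarithmic corrections. Raymond et al.\ \cite{ray} supported the rule with a central limit heuristic for the torque on a chain. Lanthaler and Lechner \cite{ll} used extreme value estimates for the analogous question in the parity encoding. The obstacle to a proof is that the neighbors of a chain depend on the same couplings that exert the torque. Lucas \cite{lucas} studied how locality constrains the number of qubits. Marshall et al.\ \cite{mar} and K\"onz et al.\ \cite{konz} studied the cost of embedding for sampling and for running time. We know of no earlier trade-off between qubits and energy scale that holds for all minor-embeddings.

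Several of our tools are borrowed. Lemma~\ref{lem:flip} is a form of the interface free energy bound of Aizenman--Fisher and Newman--Stein; see \cite{answ,cgg}. Cutting a layout into regions follows Thompson's method for VLSI \cite{thompson}. Rounding Gaussian vectors separately on small sets is in the spirit of \cite{cmm}. Repetition as a way to raise the energy scale comes from quantum annealing correction \cite{nqac}.

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:critical} defines the critical chain strength at each temperature. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Ising Hamiltonians and Minor-Embedding}

A problem on $n$ spins $x\in\{\pm1\}^n$ has the Hamiltonian
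\[
H_c(x)=\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j .
\]
We call the vertices and edges of the problem graph its \emph{terms}, and write $c=(c_a)$ for the vector of their coefficients $h_i$ and $J_{ij}$. In the \emph{SK model}, $h=0$ and the $J_{ij}$, $i<j$, are independent uniform signs. We also regard $J$ as a symmetric matrix with zero diagonal and operator norm $\|J\|$.

An embedding assigns to the spins disjoint connected sets of qubits $C_1,\dots,C_n$. The couplers inside these sets are the \emph{chain edges}. In total the chains have $N$ qubits and $M\ge1$ chain edges. The \emph{sites} of the term $i$ are the qubits of $C_i$, and the sites of the term $ij$ are the couplers between $C_i$ and $C_j$. Each term $a$ is shared among its sites $z$ with weights $w_{a,z}\ge0$ of sum one, and these weights are part of the embedding. Up to an additive constant, the embedded Hamiltonian is
\[
H_e^\lambda(s)=\sum_a c_a\sum_z w_{a,z}s_z+2\lambda\,b(s).
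\]
Here $s_z=s_us_v$ for a coupler $z=uv$, and $b(s)$ counts the \emph{broken} chain edges, whose ends disagree. A configuration is \emph{consistent} if $b(s)=0$.

\subsection{Sampling with Energy Rescaling}

We use the model and the hardware ranges of \cite{dc}. The \emph{scale factor} $\es$ is the least positive number such that $H_e^\lambda/\es$ has couplings in $[-2,1]$ and biases in $[-4,4]$. In particular, every coupling of $H_e^\lambda$ has magnitude at most $2\es$. The machine samples $H_e^\lambda/\es$ at inverse temperature $\beta$ and discards inconsistent samples. We write $\pcc$ for the probability that a sample is consistent.

By \cite[Theorem 3.3]{dc}, the probability of solving the problem is $\pcc$ times the Gibbs probability of the ground states of $H_c$ at inverse temperature $\beta/\es$. The goal is therefore a small $\es$ together with a large $\pcc$.

\subsection{Chain Volume and Conductance}

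For $S\subseteq C_i$ and $q\in\{1,2\}$, let $\cut(S)$ count the chain edges leaving $S$, and put
\[
\Vol_q(S)=\sum_a|c_a|^q\sum_{z\text{ touching }S}w_{a,z},
\qquad
\Phi_q=\min_i\ \min_{\emptyset\ne S\subsetneq C_i}
\frac{\cut(S)}{\min\{\Vol_q(S),\Vol_q(C_i\setminus S)\}}.
\]
A ratio with zero denominator is read as $\infty$. The conductance used in \cite{dc} is $\Phi=\Phi_1$. If all $|c_a|\le1$ and the problem has maximum degree $\Delta$, then
\begin{equation}\label{eq:phi}
1/\Phi_2\le1/\Phi\le(\Delta+1)/2 .
\end{equation}

\section{Critical Chain Strength at Every Temperature}
\label{sec:critical}

A broken configuration can be viewed as a consistent configuration of a different problem. For a \emph{pattern} $\sigma\in\{\pm1\}^N$ and a logical state $x$, let $\sigma x$ give the value $\sigma_ux_i$ to each $u\in C_i$. Then
\[
H_e^\lambda(\sigma x)=H_{c^\sigma}(x)+2\lambda b(\sigma),
\qquad c^\sigma_a=c_a\sum_zw_{a,z}\sigma_z .
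\]
For $0<t<\infty$ put $G_t(c)=t^{-1}\ln\sum_xe^{-tH_c(x)}$, and put $G_\infty(c)=-\min_xH_c(x)$. These functions are convex in $c$ and $1$-Lipschitz in each coordinate. The \emph{gain} of a pattern and the \emph{critical chain strength} are
\[
D_t(\sigma)=G_t(c^\sigma)-G_t(c),
\qquad
\lambda_t^*=\min\{\lambda\ge0: D_t(\sigma)\le2\lambda b(\sigma)\text{ for all }\sigma\}.
\]

\begin{lemma}[Critical Chain Strength]\label{lem:critical}
The following hold for every embedded problem.
\begin{enumerate}
\item[(a)] If $\lambda>\lambda^*_\infty$, every ground state is consistent. If $0\le\lambda<\lambda^*_\infty$, none is.
\item[(b)] Let $t=\beta/\es$. If $\lambda\ge\lambda_t^*$, then $\pcc\ge1-Me^{-2t(\lambda-\lambda_t^*)}$. If $0\le\lambda<\lambda_t^*$, then $\pcc<1/2$.
\item[(c)] $\lambda_t^*\le1/\Phi$ for all $t\in(0,\infty]$.
\end{enumerate}
\end{lemma}

At $t=\infty$, part (c) is the known cut bound \cite{fw,dc}, and it is our baseline. It is stated in \cite[Theorem 5.1]{dc} with $1/(2\Phi)$, but that constant needs correcting.

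\paragraph{Example.}
Let $X=x_1+\dots+x_l$ and $Y=y_1+\dots+y_l$. The embedded star of \cite{dc} has one chain edge $s_1s_2$ and energy $(s_1+1)X+(s_2-1)Y+2\lambda b(s)$. Its conductance is $\Phi=1/l$. The least consistent energy is $-2l$, while the least broken energy is $-4l+2\lambda$. Thus $\lambda_\infty^*=l=1/\Phi$, and no smaller function of $\Phi$ is valid for all problems.

\section{Linear Degradation for High-Degree Spins}
\label{sec:lower}

\subsection{A Single Split Spin}

At finite temperature the star yields only $\Omega(\sqrt\Delta)$ \cite[Lemma 4.2]{dc}, because rescaling depolarizes its leaves. If the leaves also interact with each other, they stay polarized until $\es$ is of order $\Delta$.

\begin{lemma}[Linear Lower Bound]\label{lem:split}
Let $\Delta=2l\ge4$. Up to a constant, $s_c(X+Y)-\frac12(X-Y)^2$ is a problem of degree $\Delta$ with couplings $\pm1$. Split $s_c$ into two qubits, carrying $s_1X$ and $s_2Y$, and leave the other spins unsplit. If $\pcc\ge\delta$, then
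\[
\es=\max\{1,\lambda/2\}\ \ge\ \frac{\beta\,\Delta}{8+8\beta+2\ln(1/\delta)} .
\]
\end{lemma}

The linear rate is optimal, since $\lambda=\Delta$ gives $\pcc\ge1-e^{-2\beta}$ by Lemma~\ref{lem:critical}.

\subsection{Arbitrary Embeddings in Two-Dimensional Hardware}

A bound for one embedding does not exclude better ones, for example with thick chains or with each coupling spread over many couplers. To treat all of them we use the geometry of the chip. A hardware graph is \emph{two-dimensional with density $\rho$} if its qubits can be placed in the cells of $\mathbb Z^2$, at most $\rho$ per cell, so that coupled qubits lie in cells at $\ell_\infty$-distance at most one. The Chimera, Pegasus and Zephyr graphs have this property with constant $\rho$. Below, only couplers between qubits used by the embedding are counted.

\begin{lemma}[Partition into Regions]\label{lem:regions}
For all $\rho$ and $\varepsilon\in(0,1/2]$ there is a constant $C$ with the following property for all large $n$. The $N$ qubits of any embedding of $K_n$ in two-dimensional hardware of density $\rho$ can be partitioned into $T\le CN/n^2$ regions, each of which meets at most $\varepsilon n$ chains and has at most $\varepsilon n$ couplers leaving it.
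\end{lemma}

A region sees only a fraction of the spins. It can therefore lower its energy in ways that the whole problem forbids, and only its boundary couplers oppose this.

\begin{theorem}[Degradation for Every Embedding]\label{thm:lower}
For every $\rho$ there is $\kappa>0$ such that the following hold for all large $n$, all $\beta>0$, and all two-dimensional hardware of density $\rho$.
\begin{enumerate}
\item[(a)] Every $N$-qubit embedding of $\sum_{i<j}x_ix_j$ with
\[
\es\le\kappa\min\{1,\beta\}\,n^3/N
\]
has $\pcc\le e^{-n}$ and has no consistent ground state.
\item[(b)] With probability $1-o(1)$, an SK instance is such that the same conclusion holds for all its $N$-qubit embeddings with
\[
\es\le\kappa\min\{1,\beta\}\,n^{5/2}/N .
\]
\end{enumerate}
The embedding may depend on the instance. It may also use a different strength on each chain edge, weights of either sign, and any biases that sum to zero on each chain.
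\end{theorem}

With the usual budget $N=O(n^2)$, part (a) gives $\es=\Omega(\Delta)$ and part (b) gives $\es=\Omega(\sqrt\Delta)$ for almost every instance. The bounds are uniform in $\beta\ge1$, so cooling the machine does not remove them.

\section{Square-Root Conductance Bounds for Chain Strength}
\label{sec:upper}

The bound $1/\Phi$ allows every coupling on one side of a break to pull in the same direction. For random signs there is a symmetry that rules this out. When each term has a single site, a pattern only reverses the signs of some coefficients, so $c^\sigma$ has the same distribution as $c$. Its gain then has mean zero, however the other spins react, and only fluctuations remain. Convexity extends the argument to terms with several sites, and gives the central theorem of the paper.

\begin{theorem}[Square-Root Conductance Bound]\label{thm:main}
Fix any problem graph, magnitudes $|c_a|$, embedding, $t\in(0,\infty]$ and $\delta\in(0,1]$. Give the coefficients independent uniform signs. With probability at least $1-\delta$,
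\[
\boxed{\ \lambda_t^*\le\lambda_0:=\sqrt{\frac{2\ln(2M/\delta)}{\Phi_2}}\ }
\]
If all $|c_a|\le1$, then
\[
\lambda_0\le\sqrt{2\ln(2M/\delta)/\Phi}\le\sqrt{(\Delta+1)\ln(2M/\delta)},
\]
and for each $\beta>0$ and $\lambda\ge2\max\{1,\lambda_0\}$ we have $\pcc\ge1-Me^{-2\beta}$ with probability at least $1-\delta$.
\end{theorem}

By conditioning on magnitudes, the theorem covers any independent symmetric coefficients, such as Gaussian ones. The guarantee on $\pcc$ is useful once $\beta$ is of order $\ln M$. Some such condition is unavoidable, since tree-shaped chains carrying the zero problem have $\pcc=(1+e^{-4\beta})^{-M}$. Neither the logarithm in $\lambda_0$ nor its constant can be improved.

\begin{lemma}[Optimality of the Constant]\label{lem:sharp}
For every $\varepsilon>0$ and all large $M$ there is an embedded problem with $M$ chain edges, whose nonzero coefficients are independent uniform signs, such that $\lambda^*_\infty\ge(1-\varepsilon)\sqrt{2\ln M/\Phi}$ with probability at least $1-\varepsilon$.
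\end{lemma}

\subsection{Trading Qubits for Energy Scale}

In each cell $(r,k)$ of the Chimera graph we use one horizontal qubit $u(r,k)$ and one vertical qubit $v(r,k)$. They are coupled to each other, and to $u(r,k\pm1)$ and $v(r\pm1,k)$ respectively. The \emph{crossbar embedding} of $K_n$, a version of Choi's triangular layout \cite{choi2}, takes $C_i$ to be the path
\[
u(i,1),\dots,u(i,i),\ v(i,i),\dots,v(n,i).
\]
For $j<i$ the coupling $J_{ij}$ is placed in cell $(i,j)$, and $h_i$ is placed on $u(i,i)$. Each chain has $n$ edges and meets the other chains in increasing order. Each qubit carries at most one problem coupling. Joining several copies of this layout matches Theorem~\ref{thm:lower}.

\begin{theorem}[Matching Embeddings]\label{thm:match}
Let $n\ge2$, $N\ge2n^2$ and $\beta>0$. There is an embedding of $K_n$ into at most $N$ qubits of the Chimera graph with the following properties.
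\begin{enumerate}
\item[(a)] For every problem with $|c_a|\le1$, a chain strength with $\es\le2n^3/N$ gives $\pcc\ge1-Ne^{-2\beta}$.
\item[(b)] For fixed magnitudes $|c_a|\le1$ and independent uniform signs, a chain strength with $\es\le7n^{5/2}\sqrt{\ln n}/N$ gives the same bound with probability at least $1-2/n$.
\end{enumerate}
Both parts also hold with the bound on $\pcc$ replaced by consistency of all ground states.
\end{theorem}

Hence, for ground states or for $\beta\ge\ln N$, the least worst-case scale factor is $\Theta(n^3/N)$. Removing the degradation altogether takes $\Theta(n^3)$ qubits in the worst case and $n^{5/2+o(1)}$ qubits for the SK model.

\subsection{The Threshold for Fully Connected Spin Glasses}

For the SK model on a single crossbar we can identify the logarithmic correction left open in \cite{vent}, together with its constant. We write $O_P(\sqrt n)$ for a random quantity whose ratio to $\sqrt n$ is bounded in probability.

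\begin{theorem}[SK Threshold]\label{thm:sk}
For the SK model in the crossbar embedding,
\[
\lambda_\infty^*=\sqrt{\tfrac12\,n\ln n}+O_P(\sqrt n).
\]
\end{theorem}

In particular, for every fixed $\alpha$, the rule $\lambda=\alpha\sqrt n$ leaves no consistent ground state with probability tending to one.

\section{Conclusion}
\label{sec:conclusion}

The chain strength needed in a minor-embedding is governed by the inverse conductance in the worst case, and by its square root for almost all signs. In two-dimensional hardware the worst-case loss of scale is inversely proportional to the number of qubits, and repeating the crossbar is optimal up to a constant factor.

Some questions remain. For the SK model, our bounds on the best possible embedding differ by a factor $\sqrt{\ln n}$. Theorem~\ref{thm:sk} shows that the crossbar incurs this factor, but we do not know whether every embedding does. Our results also concern the equilibrium model of \cite{dc}, in which broken samples are discarded. Decoders that repair chains, and the dynamics of the anneal, need a separate analysis.

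\begin{thebibliography}{99}
\bibitem{answ} L.-P. Arguin, C. M. Newman, D. L. Stein and J. Wehr. Fluctuation bounds for interface free energies in spin glasses. arXiv:1403.1208, 2014.
\bibitem{cmm} M. Charikar, K. Makarychev and Y. Makarychev. Integrality gaps for Sherali--Adams relaxations. In \emph{STOC}, 2009.
\bibitem{chatterjee} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem{choi1} V. Choi. Minor-embedding in adiabatic quantum computation: I. The parameter setting problem. \emph{Quantum Inf. Process.} 7:193--209, 2008.
\bibitem{choi2} V. Choi. Minor-embedding in adiabatic quantum computation: II. Minor-universal graph design. \emph{Quantum Inf. Process.} 10:343--353, 2011.
\bibitem{cgg} P. Contucci, C. Giardin\`a and C. Giberti. Interaction-flip identities in spin glasses. arXiv:0811.2472, 2008.
\bibitem{dc} T. N. Dinh and C. P. Cong. Energy scale degradation in sparse quantum solvers: A barrier to quantum utility. arXiv:2503.08303, 2025.
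\bibitem{fw} Y.-L. Fang and P. A. Warburton. Minimizing minor embedding energy: An application in quantum annealing. arXiv:1905.03291, 2019.
\bibitem{konz} M. S. K\"onz, W. Lechner, H. G. Katzgraber and M. Troyer. Scaling overhead of embedding optimization problems in quantum annealing. arXiv:2103.15991, 2021.
\bibitem{ll} M. Lanthaler and W. Lechner. Minimal constraints in the parity formulation of optimization problems. arXiv:2008.10458, 2020.
\bibitem{lk} E. Lobe and V. Kaibel. Optimal sufficient requirements on the embedded Ising problem in polynomial time. arXiv:2302.04162, 2023.
\bibitem{lucas} A. Lucas. Hard combinatorial problems and minor embeddings on lattice graphs. arXiv:1812.01789, 2018.
\bibitem{mar} J. Marshall, A. Di Gioacchino and E. G. Rieffel. Perils of embedding for sampling problems. arXiv:1909.12184, 2019.
\bibitem{mcd} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188, 1989.
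\bibitem{ray} J. Raymond, N. Ndiaye, G. Rayaprolu and A. D. King. Improving performance of logical qubits by parameter tuning and topology compensation. arXiv:2006.04913, 2020.
\bibitem{thompson} C. D. Thompson. Area-time complexity for VLSI. In \emph{STOC}, 1979.
\bibitem{vent} D. Venturelli, S. Mandr\`a, S. Knysh, B. O'Gorman, R. Biswas and V. Smelyanskiy. Quantum optimization of fully connected spin glasses. \emph{Phys. Rev. X} 5:031040, 2015.
\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{nqac} W. Vinci, T. Albash and D. A. Lidar. Nested quantum annealing correction. \emph{npj Quantum Inf.} 2:16017, 2016.
\end{thebibliography}

\appendix
\section{Appendix}

We use the following standard facts. The first is from \cite{mcd}. For the matrix bound, the arcsine identity and the Sudakov--Fernique inequality, see \cite{versh}.
\begin{enumerate}
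\item[(F1)] Let $f$ be a function of independent variables that changes by at most $d_j$ when the $j$th variable changes. Then $\E e^{r(f-\E f)}\le\exp(r^2\sum_jd_j^2/8)$, and $\Pr[f-\E f>r]\le\exp(-2r^2/\sum_jd_j^2)$ for $r>0$.
\item[(F2)] An $m\times m$ SK matrix satisfies $\Pr[\|J\|>C_0(\sqrt m+r)]\le4e^{-r^2}$ for $r>0$, with an absolute constant $C_0$. Hence $\E\|J\|^2=O(m)$.
\item[(F3)] Jointly Gaussian standard variables $g,g'$ with correlation $r$ satisfy $\E[\operatorname{sgn}g\,\operatorname{sgn}g']=\frac2\pi\arcsin r$.
\item[(F4)] The maximum of $m$ independent standard Gaussians is $\sqrt{2\ln m}+o(1)$, in mean and in probability. By the Sudakov--Fernique inequality, a centered Gaussian vector $(Z_i)_{i\le m}$ with $\E(Z_i-Z_j)^2\ge2v$ for $i\ne j$ therefore has $\E\max_iZ_i\ge\sqrt v\,(\sqrt{2\ln m}-o(1))$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:critical}}

\begin{proof}
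Call two patterns equivalent if they differ by flipping whole chains. The class of $\sigma$ is $\{\sigma x:x\in\{\pm1\}^n\}$, and $b$ and $D_t$ are constant on it. Chains are connected, so a class is determined by its set of broken edges. Hence, for $y\ge0$,
\begin{equation}\label{eq:count}
\sum_{\text{classes}}y^{b(\sigma)}\le(1+y)^M .
\end{equation}

The least energy in the class of $\sigma$ is $\min H_c-D_\infty(\sigma)+2\lambda b(\sigma)$. This proves (a).

Summing the Gibbs weights class by class gives
\[
1/\pcc=\sum_{\text{classes}}e^{t(D_t(\sigma)-2\lambda b(\sigma))}.
\]
The consistent class contributes $1$. If $\lambda<\lambda_t^*$, another class contributes more than $1$. If $\lambda\ge\lambda_t^*$, apply \eqref{eq:count} with $y=e^{-2t(\lambda-\lambda_t^*)}$ and use $(1+y)^{-M}\ge1-My$. This proves (b).

Finally, fix $q\in\{1,2\}$ and a class. Choose its representative $\sigma$ so that each $S_i=\{u\in C_i:\sigma_u=-1\}$ has $\Vol_q(S_i)\le\Vol_q(C_i\setminus S_i)$, with $S_i=\emptyset$ on unbroken chains. Let $p_a$ be the total weight of the sites $z$ of $a$ with $\sigma_z=-1$. Each such site touches some $S_i$, so
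\begin{equation}\label{eq:vol}
c_a^\sigma=(1-2p_a)c_a,
\qquad
\sum_ap_a|c_a|^q\le\sum_i\Vol_q(S_i)\le\frac{b(\sigma)}{\Phi_q}.
\end{equation}
For $q=1$ the Lipschitz property gives $D_t(\sigma)\le2\sum_ap_a|c_a|\le2b(\sigma)/\Phi$. This proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

\begin{proof}
Put $t=\beta/\es$ and $u=t\Delta$. We must show $u\le8+8\beta+2\ln(1/\delta)$, so assume $u\ge8$. For a state of the leaves put $m=|X-Y|/\Delta$. Since $|X+Y|+|X-Y|=2\max\{|X|,|Y|\}\le\Delta$, the total Gibbs weight of the consistent configurations satisfies
\[
Z_{\mathrm{cc}}\le2\sum_{x,y}e^{u\Delta m^2/2+u(1-m)} .
\]
Keep only the better of the two broken states of the chain, and use $t\lambda\le2\beta$. The full partition function then satisfies
\[
Z\ge e^{-4\beta}W,\qquad W=\sum_{x,y}e^{u\Delta m^2/2+um}\ge e^{u\Delta/2+u}.
\]

In the sum bounding $Z_{\mathrm{cc}}$, the terms with $m\ge3/4$ add up to at most $e^{-u/2}W$. The others add up to at most
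\[
2^\Delta e^{9u\Delta/32+u}\le2^\Delta e^{-7u\Delta/32}W\le e^{-u\Delta/8}W\le e^{-u/2}W,
\]
because $\ln2\le3u/32$ and $\Delta\ge4$. Thus $\delta\le\pcc\le4e^{4\beta-u/2}$, which gives $u\le8\beta+2\ln(4/\delta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regions}}

\begin{proof}
The hardware has maximum degree at most $d=9\rho$. Each chain touches $n-1$ others, so it has at least $n/(2d)$ qubits. In particular $N\ge n^2/(2d)$.

Put $\eta=\varepsilon/(12\rho d)$ and $\ell=\lfloor\eta n\rfloor$, so that $\ell\ge\eta n/2$ for large $n$. Tile $\mathbb Z^2$ by squares of $\ell\times\ell$ cells. A uniformly random translate of the tiling separates the ends of a given coupler with probability at most $2/\ell$. There are at most $dN/2$ couplers, so some translate separates at most $dN/\ell$ of them. Fix this translate.

Define the \emph{load} of a square as the number of couplers leaving it plus the number of chains contained in it. A chain that meets a square is either contained in it or has a chain edge leaving it. So the load also bounds the number of chains that meet the square. Each load is at most
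\[
4\ell\rho d+\frac{\rho\ell^2}{n/(2d)}\le6\eta\rho d\,n=\frac{\varepsilon n}2,
\]
and the loads add up to at most $2dN/\ell+n$.

Go through the occupied squares in any order and collect them into groups, closing a group as soon as its total load exceeds $\varepsilon n/2$. The qubits of each group form a region. Its total load is at most $\varepsilon n$, which bounds both the chains it meets and the couplers leaving it. Every group but the last has load above $\varepsilon n/2$, so
\[
T\le1+\frac2{\varepsilon n}\Big(\frac{4dN}{\eta n}+n\Big).
\]
This is $O(N/n^2)$ because $N\ge n^2/(2d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use only three properties of the embedded Hamiltonian. Its couplings have magnitude at most $2\es$, those between $C_i$ and $C_j$ sum to $J_{ij}$, and the biases on each chain sum to zero. Choose its additive constant so that it agrees with $H_c$ on consistent configurations.

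Let $\Gamma$ be $\min H_c$ minus the least embedded energy, and put $\nu=\max\{1,1/\beta\}$. It suffices to prove
\begin{equation}\label{eq:goal}
\Gamma/\es\ge2\nu n .
\end{equation}
Indeed, no ground state is then consistent, and $\pcc\le2^ne^{-\beta\Gamma/\es}\le2^ne^{-2n}\le e^{-n}$. In both parts we take the $T$ regions of Lemma~\ref{lem:regions}. At most $Tn/4$ couplers join different regions.

\medskip\noindent\emph{Part (a).}
Take $\varepsilon=1/2$. Let $W_R$ be the sum of the inter-chain couplings with both ends in the region $R$. Then $\sum_RW_R\ge\binom n2-2\es\cdot Tn/4$, so some region has
\[
W_R\ge\frac{n(n-1)}{2T}-\frac{\es n}2 .
\]
The logical ground states are the $x$ with $|\sum_ix_i|\le1$. Since $R$ meets at most $n/2$ chains, one of them is constant on these chains. Replacing it by $-x$ if necessary, we may assume that the biases in $R$ contribute a nonnegative amount to its energy. The inter-chain couplers inside $R$ contribute exactly $W_R$.

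Now give each nonempty set $C_i\cap R$ an independent uniform sign, and leave the qubits outside $R$ unchanged. The biases and inter-chain couplers inside $R$ now contribute zero on average. The chain edges inside $R$ stay unbroken. Each of the at most $n/2$ couplers leaving $R$ contributes zero on average, a change of at most $2\es$. The mean energy is therefore at most $\min H_c-W_R+\es n$, and
\[
\Gamma\ge\frac{n(n-1)}{2T}-\frac32\es n .
\]
This gives \eqref{eq:goal} if $\es\le(n-1)/(7\nu T)$. Since $T\le CN/n^2$, that condition follows from the hypothesis when $\kappa$ is small.

\medskip\noindent\emph{Part (b).}
By (F1) and a union bound, $\min H_c\ge-n^{3/2}$ except with probability $2^ne^{-n}$. Next apply (F2) with $r^2=2\varepsilon n\ln(e/\varepsilon)$ to each of the at most $(e/\varepsilon)^{\varepsilon n}$ principal submatrices of size $\lfloor\varepsilon n\rfloor$. For a small absolute constant $\varepsilon\le1/2$ this shows that, with probability $1-o(1)$, every principal submatrix $J_U$ with $|U|\le\varepsilon n$ has $\|J_U\|\le\sqrt n/10$. Fix an instance with both properties, and any embedding of it.

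For a region $R$, let $U$ index the chains that meet it. The matrix $I-10J_U/\sqrt n$ is positive semidefinite with unit diagonal. Draw a centered Gaussian vector $g$ with this covariance, independently for each region, and give $C_i\cap R$ the sign of $g_i$.

All biases contribute zero on average. A chain edge inside a region has $s_us_v=1$. By (F3), a coupler between $C_i$ and $C_j$ inside a region has
\[
\E s_us_v=-\alpha J_{ij},\qquad\alpha=\frac2\pi\arcsin\frac{10}{\sqrt n}\ge\frac6{\sqrt n}.
\]
These values do not depend on the region. If they held for all couplers, the mean energy would be $-\alpha\sum_{i<j}J_{ij}^2=-\alpha\binom n2\le-2n^{3/2}$. A coupler between two regions has $\E s_us_v=0$ instead, which changes the mean by at most $2\es$. Hence
\[
\Gamma\ge n^{3/2}-\es Tn/2 .
\]
This gives \eqref{eq:goal} if $\es\le\sqrt n/(3\nu T)$, which again follows from the hypothesis when $\kappa$ is small.
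\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For a set $F$ of terms, let $c^F$ be $c$ with the signs in $F$ reversed. Put $X_F=G_t(c^F)-G_t(c)$ and $V_F=\sum_{a\in F}c_a^2$.

\begin{lemma}\label{lem:flip}
For a fixed set $F$ and independent uniform signs, $\E e^{rX_F}\le e^{2r^2V_F}$ for all real $r$. Consequently $\Pr[X_F>r]\le e^{-r^2/(8V_F)}$ for $r>0$.
\end{lemma}

\begin{proof}
Condition on the signs outside $F$. The map $c\mapsto c^F$ preserves the conditional distribution and sends $X_F$ to $-X_F$. So the conditional mean of $X_F$ is zero. Reversing the sign of one $c_a$ changes each of $G_t(c^F)$ and $G_t(c)$ by at most $2|c_a|$. Apply (F1) with $d_a=4|c_a|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Phi_2=\infty$, then \eqref{eq:vol} shows that all gains vanish. Assume $\Phi_2<\infty$. Fix a class with $b\ge1$ broken edges, and take the representative $\sigma$ and the numbers $p_a$ from \eqref{eq:vol} with $q=2$. They do not depend on the signs.

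Let $\pi$ be the distribution of a random set that contains each term $a$ independently with probability $p_a$. Then $c^\sigma=\sum_F\pi(F)c^F$, so convexity of $G_t$ gives
\[
D_t(\sigma)\le\sum_F\pi(F)X_F .
\]
Put $v=\sum_F\pi(F)\sqrt{V_F}$. By the Cauchy--Schwarz inequality and \eqref{eq:vol},
\[
v^2\le\sum_F\pi(F)V_F=\sum_ap_ac_a^2\le b/\Phi_2 .
\]
Sets with $V_F=0$ have $X_F=0$. In particular, if $v=0$ then $D_t(\sigma)\le0$ and the class can be ignored. Otherwise apply Jensen's inequality with the weights $\pi(F)\sqrt{V_F}/v$, and then Lemma~\ref{lem:flip}. For $r\ge0$ this gives
\[
\E e^{rD_t(\sigma)}
\le\sum_{F:\,V_F>0}\frac{\pi(F)\sqrt{V_F}}v\;\E\exp\Big(\frac{rvX_F}{\sqrt{V_F}}\Big)
\le e^{2r^2v^2}\le e^{2r^2b/\Phi_2}.
\]
Markov's inequality with $r=\lambda_0\Phi_2/2$ yields
\[
\Pr[D_t(\sigma)>2\lambda_0b]\le e^{-\lambda_0^2\Phi_2b/2}=\Big(\frac\delta{2M}\Big)^b .
\]
By \eqref{eq:count}, the sum of these bounds over all classes with $b\ge1$ is at most $e^{\delta/2}-1\le\delta$. This proves the first claim.

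Now suppose all $|c_a|\le1$. The bounds on $\lambda_0$ follow from \eqref{eq:phi}. If $\lambda\ge2\max\{1,\lambda_0\}$, then $\es=\lambda/2$ for every choice of signs. We may therefore apply the first claim with the fixed value $t=2\beta/\lambda$. When $\lambda_t^*\le\lambda_0$ we have $2t(\lambda-\lambda_t^*)\ge t\lambda=2\beta$, and Lemma~\ref{lem:critical}(b) finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sharp}}

\begin{proof}
Take $M$ disjoint stars. Each center has no bias and is split into two qubits, which carry $l$ and $l^2$ unsplit leaves. Each leaf has a bias $h$ and a coupling $J$, both uniform signs. Thus $\Phi=\Phi_2=1/l$.

Minimizing over a leaf attached to a qubit $s$ gives $-|h+Js|=-1-hJs$. Up to a constant, a star therefore has the effective energy $-As_1-Bs_2+2\lambda\mathbf 1[s_1\ne s_2]$, where $A$ and $B$ are independent sums of $l$ and $l^2$ uniform signs. Breaking only this star shows that
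\[
\lambda^*_\infty\ge\tfrac12\big(|A-B|-|A+B|\big).
\]
The right side equals $-A\operatorname{sgn}B$ when $|B|>|A|$, and the probability of this event tends to one as $l\to\infty$. After division by $\sqrt l$, the right side thus converges in distribution to a standard Gaussian. The $M$ stars are independent. Take $M$ large, apply (F4), and then take $l$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}

\begin{proof}
Let $T=\lfloor N/(2n^2)\rfloor\ge N/(4n^2)$. Place $T$ crossbars side by side, shifted by $0,n,\dots,(T-1)n$ columns. Let $C_i$ consist of its $T$ copies together with all qubits $u(i,k)$, $1\le k\le nT$. The chains are disjoint trees with at most $2n^2T\le N$ qubits in total, so $M\le N$. Give each term weight $1/T$ at its site in each copy.

Let $\sigma^1,\dots,\sigma^T$ be the restrictions of a pattern $\sigma$ to the copies, each regarded as a pattern of a single crossbar. Then $c^\sigma=\frac1T\sum_kc^{\sigma^k}$ and $\sum_kb(\sigma^k)\le b(\sigma)$. If a single crossbar has $\lambda_t^*\le L$, convexity gives
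\[
D_t(\sigma)\le\frac1T\sum_k2L\,b(\sigma^k)\le\frac{2L}T\,b(\sigma).
\]
So the joined embedding has $\lambda_t^*\le L/T$.

A single crossbar has $n^2$ chain edges and $1/\Phi\le n/2$. For each fixed $t$ we may take $L=n/2$ in part (a), by Lemma~\ref{lem:critical}(c). In part (b) we may take $L=\sqrt{3n\ln n}$, by Theorem~\ref{thm:main} with $\delta=2/n$.

Set $\lambda=2L/T$. All other programmed coefficients have magnitude at most $1/T\le\lambda/2$, so $\es=L/T\le4n^2L/N$. This gives the stated bounds on $\es$. Now apply Lemma~\ref{lem:critical}(b) with $t=2\beta/\lambda$, or Lemma~\ref{lem:critical}(a) with $t=\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sk}}

Write $G(J)$ for $G_\infty$ of the problem with couplings $J$. The \emph{local fields} of a state $x$ of $m$ spins are $f_i=-x_i\sum_jJ_{ij}x_j$. They satisfy
\begin{equation}\label{eq:fields}
\sum_if_i^2=\|Jx\|^2\le m\|J\|^2 .
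\end{equation}
For a nonempty set $I\subseteq[n]$, let $\mu_I$ be the conditional mean of $G(J)$ given the couplings with both ends outside $I$. We first show that resampling a set of spins gains little on average, for all sets at once.

\begin{lemma}\label{lem:cavity}
The variable $\Psi=\max_{I\ne\emptyset}(\mu_I-G(J))_+/|I|$ has mean $O(\sqrt n)$.
\end{lemma}

\begin{proof}
Extend $J$ to an SK matrix on $3n$ spins, and let $\Lambda$ be its norm. Let $G^{(m)}$ be the value of $G$ for the first $m$ spins. Adding spins cannot decrease $G$, because new spins with uniform random values contribute zero on average. Hence
\[
\psi_k=\E\big[G^{(n+k)}-G^{(n)}\mid J\big],\qquad1\le k\le2n,
\]
is nonnegative and nondecreasing in $k$. If $|I|=k$, consider the subsystem on $[n+k]\setminus I$. Its value of $G$ is at most $G^{(n+k)}$, and has conditional mean $\mu_I$ given $J$. Thus $\mu_I-G(J)\le\psi_k$. Rounding $k$ up to a power of two gives
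\[
\Psi\le2\max_{j:\,2^j\le2n}\psi_{2^j}/2^j .
\]

Fix $k\le2n$ and put $m=n+k$. Let $x$ be a uniformly chosen ground state of the first $m$ spins, and let $\bar f$ be the average of its local fields. By \eqref{eq:fields}, $\bar f\le\Lambda$. Restricting $x$ to $[n]$ gives
\[
G^{(m)}-G^{(n)}\le\sum_{n<i\le m}f_i+\sum_{n<i<j\le m}J_{ij}x_ix_j\le\frac32k\Lambda+|R_k|,
\qquad R_k=\sum_{n<i\le m}(f_i-\bar f).
\]
The $m$ variables $f_i-\bar f$ are exchangeable and sum to zero, so the product of two different ones has nonpositive mean. With \eqref{eq:fields}, this gives $\E R_k^2\le k\,\E(f_1-\bar f)^2\le k\,\E\Lambda^2$. Therefore
\[
\E\Psi\le3\,\E\Lambda+2\sum_{j:\,2^j\le2n}2^{-j}\,\E|R_{2^j}|
\le\Big(3+2\sum_{j\ge0}2^{-j/2}\Big)\sqrt{\E\Lambda^2},
\]
which is $O(\sqrt n)$ by (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sk}]
\emph{Upper bound.}
A \emph{move} $(i,p)$ flips the first $p$ qubits of $C_i$. Every class with $b$ broken edges is represented by a list $B$ of $b$ moves with $1\le p\le n$, and there are $n^{2b}$ such lists. Let $J^B$ be the coupling matrix of the resulting pattern. It is $J$ with a fixed set of signs reversed, so it is again an SK matrix.

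Put $\tau=\lceil n/\ln n\rceil$, and obtain $B'$ from $B$ by rounding each $p$ down to a multiple of $\tau$. There are at most $(n(1+\ln n))^b$ rounded lists. Let $I$ be the set of chains named in the list, so that $1\le|I|\le b$. Split the gain as
\[
G(J^B)-G(J)=\big[G(J^B)-G(J^{B'})\big]+\big[G(J^{B'})-\mu_I\big]+\big[\mu_I-G(J)\big].
\]

The matrices $J^B$ and $J^{B'}$ differ in a fixed set of at most $b\tau$ couplings. By Lemma~\ref{lem:flip}, the first bracket exceeds $b\sqrt{24\tau\ln n}$ with probability at most $n^{-3b}$. The sum of this bound over all lists and all $b\ge1$ is $o(1)$.

The matrix $J^{B'}$ agrees with $J$ on pairs with both ends outside $I$. Given those entries, its at most $bn$ other couplings are independent uniform signs, and $G(J^{B'})$ has mean $\mu_I$. By (F1), the second bracket exceeds $b\sqrt{2n\ln(n\ln^2n)}$ with probability at most $(n\ln^2n)^{-b}$. The sum of this bound over all rounded lists is at most $\sum_{b\ge1}((1+\ln n)/\ln^2n)^b=o(1)$.

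The third bracket is at most $b\Psi$. So, with probability $1-o(1)$,
\[
2\lambda_\infty^*\le\sqrt{24\tau\ln n}+\sqrt{2n\ln(n\ln^2n)}+\Psi=\sqrt{2n\ln n}+O(\sqrt n)+\Psi .
\]
By Lemma~\ref{lem:cavity} and Markov's inequality, $\Psi=O_P(\sqrt n)$.

\medskip\noindent\emph{Lower bound.}
By (F2), (F1) and a union bound, with probability $1-o(1)$ we have $\|J\|\le2C_0\sqrt n$ and $|(J^2)_{ik}|\le\sqrt{6n\ln n}$ for all $i\ne k$. Fix such a $J$ and a ground state $x$. Put $A_{ij}=J_{ij}x_ix_j$ and $U=\{i:f_i\le2\|J\|\}$. By \eqref{eq:fields}, $|U|\ge3n/4$.

Draw independent uniform signs $\xi_1,\dots,\xi_n$, and relabel the spins so that those with $\xi_j=1$ come first. The relabeling is independent of $J$, so it does not change the distribution of $\lambda_\infty^*$. After relabeling, the chain of spin $i$ has an initial segment that carries exactly its couplings to $\{j:\xi_j=1\}$. Flipping this segment in the state $x$ breaks at most one edge. Apart from the chain penalty, it lowers the energy by
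\[
2\sum_{j:\,\xi_j=1}A_{ij}=\sum_jA_{ij}\xi_j-f_i .
\]
Hence the relabeled instance satisfies
\begin{equation}\label{eq:Y}
2\lambda_\infty^*\ge Q(\xi)-2\|J\|,\qquad Q(z)=\max_{i\in U}\sum_jA_{ij}z_j .
\end{equation}

We compare $\xi$ with a standard Gaussian vector $g$ by Lindeberg's method, as in \cite{chatterjee}. The function
\[
\phi(z)=\gamma^{-1}\ln\sum_{i\in U}\exp\Big(\gamma\sum_jA_{ij}z_j\Big)
\]
satisfies $0\le\phi-Q\le\gamma^{-1}\ln n$. Its derivative $\partial_j^3\phi$ is $\gamma^2$ times the third central moment of a variable with values in $[-1,1]$, so $|\partial_j^3\phi|\le8\gamma^2$. Replace the $\xi_j$ by the $g_j$ one at a time. Their first two moments agree, so Taylor's theorem gives $|\E\phi(\xi)-\E\phi(g)|=O(n\gamma^2)$. Taking $\gamma=n^{-1/3}$ yields
\[
|\E Q(\xi)-\E Q(g)|=O(n^{1/3}\ln n).
\]

The Gaussian variables $Z_i=\sum_jA_{ij}g_j$ satisfy, for $i\ne k$,
\[
\E(Z_i-Z_k)^2=2(n-1)-2x_ix_k(J^2)_{ik}\ge2\big(n-1-\sqrt{6n\ln n}\big).
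\]
By (F4), $\E Q(g)\ge\sqrt{2n\ln n}-o(\sqrt n)$, and so the same bound holds for $\E Q(\xi)$. Finally, (F1) gives $\Pr[Q(\xi)<\E Q(\xi)-r]\le e^{-r^2/(2n)}$. These estimates are uniform over the matrices $J$ under consideration. Substituting in \eqref{eq:Y} gives $2\lambda_\infty^*\ge\sqrt{2n\ln n}-O_P(\sqrt n)$.
\end{proof}

\end{document}
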